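# The Cascade Threshold of Data-Driven Pruning for DNA Strands over the Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singhvi, Boruchovsky, Kiah and Yaakobi (2023) proposed a pruning procedure that assigns unordered DNA reads to their addresses. In their model, every word of $\{0,1\}^n$ is an address, the data is uniformly random, and each strand is read $N$ times through a binary erasure channel with erasure probability $p$. Their best bound on data comparisons needs a read with a single remaining candidate address at every step. To secure this, they take $N$ of order $(1-p)^{-n}$.

We ask how many reads this cascade of eliminations really needs. For fixed $p\in(0,1)$, data length a large enough multiple of $n$, and $n\to\infty$, we show that the threshold is
$$N=\frac{1}{np(1-p)^{n-1}}\left(1-\Big(\frac32+o(1)\Big)\Big(\frac{1-p}{pn}\Big)^{1/3}\right).$$
This is smaller than the known sufficient value by a factor of order $n$. If $3/2$ is replaced by a smaller constant, the cascade identifies every strand with high probability. If it is replaced by a larger constant, the cascade stops after a fraction $\Theta(n^{-2/3})$ of the strands, and we find this fraction asymptotically.

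## I. Introduction

A DNA storage system keeps a file as an unordered pool of short *strands*, and sequencing returns several noisy *reads* of each one (see [1] for a survey). Each strand usually begins with an address. Since the address is as noisy as the rest of the read, the receiver has to work out where each read came from.

This is an instance of the bee identification problem of Tandon, Tan and Varshney [2]. Kiah, Vardy and Yao [3] gave a peeling decoder for erasures, and Chrisnata et al. [4] treated several reads per strand. These methods use addresses only. Singhvi et al. [5] brought in the data as well: their algorithm picks one read, which we call the *pivot*, and finds its other copies by comparing data parts. The approach was carried over to deletions in [6].

The most favourable pivot has only one candidate address left. Once that address and its reads are removed, other reads lose a candidate and may become such pivots in turn. Section VI of [5] studies this cascade through a fixed graph built from the reads with one erased address bit, and sets aside the edges that appear as the algorithm runs. The resulting sufficient number of reads is $N_0=\Theta((1-p)^{-n})$ [5, Lemmas 11 and 12]. We know of no improvement and no converse.

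The cascade is a form of bootstrap percolation on the hypercube. Similar processes on random graphs and hypergraphs are governed by a fixed-point equation [7], [8]. On the hypercube such an equation can give the wrong answer, because a configuration of probability $2^{-n}$ may occur somewhere and then spread everywhere. This is what happens for the two-neighbour rule [9]. Rules with growing neighbour thresholds are studied in [10], [11]. These results do not cover our process, in which each vertex has its own random list of subcubes.

Here we find the threshold of the full cascade, including its second-order term, for every fixed erasure probability. The first-order term corresponds to one singly erased read per address, the density at which a giant component appears in the cube [12]. The second-order term comes from reads with zero or two erasures. Most of the work is in the converse, which shows that no rare configuration starts the cascade earlier. It borrows the merging argument of Aizenman and Lebowitz [13] and the linear-algebraic method of [14], [15].

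## II. Problem Formulation

We use the model of [5]. The address set is $C=\mathbb F_2^n$. Each address is attached to an independent, uniformly random data part of length $L=\beta n$, and each strand is sent $N$ times through $\mathsf{BEC}(p)$. The receiver sees the $N2^n$ reads without order. The *true permutation* maps each read to the address it came from.

Throughout, $p\in(0,1)$ is fixed and $n$ is sufficiently large. Put
$$q\triangleq1-p,\qquad r\triangleq\frac pq,\qquad \sigma\triangleq(rn)^{-1/3},\qquad N^*\triangleq\frac1{npq^{n-1}}.$$
Elements of $[n]=\{1,\dots,n\}$ are called *directions*, and $e_i$ is the $i$th unit vector. Two addresses are *neighbours* if their Hamming distance is one. For $S\subseteq[n]$, let $Q(x,S)$ be the subcube of addresses that agree with $x$ outside $S$. A read of $x$ whose address part is erased exactly on $S$ has *candidate set* $Q(x,S)$. A pivot has *order one* if all but one of its candidates have been removed.

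**Problem 1.** Find the smallest $N$ for which pivots of order one suffice to identify the true permutation with high probability.

**Problem 2.** For $N$ slightly below this value, find how many strands are identified before such pivots run out.

Section III states the algorithm and reduces it to a process on the cube. Section IV bounds the growth of this process from below, and Section V bounds it from above. Theorem 1 and Corollary 1 in Section VI answer both problems.

## III. The Order-One Pruning Algorithm

The following is the pruning procedure of [5], restricted to pivots of order one.

> **Algorithm 1: Order-One Pruning**
>
> 1. **while** some remaining read has exactly one remaining candidate $x$ **do**
> 2. &emsp;Compare it with every other remaining read that has $x$ as a candidate.
> 3. &emsp;Assign to $x$ this read and those that agree with it wherever both are unerased.
> 4. &emsp;Remove $x$ and the assigned reads.
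> 5. **return** the assignment if no address remains, and FAILURE otherwise.

**Definition 1.** An address $x$ **owns** $S$ if the address part of some read of $x$ is erased exactly on $S$. The **cascade** starts with nothing resolved. It resolves $x$ whenever $x$ owns a set $S$ such that all of $Q(x,S)\setminus\{x\}$ is already resolved. The final set of resolved addresses is denoted by $I$.

The set $I$ does not depend on the order of the steps, and it can only grow when more sets are owned. Our first proposition shows that it describes the algorithm. Let
$$\beta_1\triangleq\frac{\ln\big(2(2-q^2)/q^2\big)}{-\ln(1-q^2/2)}.$$

**Proposition 1.** *Algorithm 1 makes at most $N2^n(1+p)^n$ data comparisons in expectation. If $\beta>\beta_1$ is fixed and $N\le q^{-n}$, then with probability $1-o(1)$ it removes exactly the addresses in $I$ and assigns all their reads correctly.*

*Proof.* Apart from its own turn as a pivot, a read is compared at most once for each of its candidates. It has $(1+p)^n$ candidates on average.

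As in [5, Lemma 2], two reads from addresses at distance $j\ge1$ agree with probability $(1-q^2)^j(1-q^2/2)^L$. The expected number of agreeing pairs from different strands is therefore at most $N^22^n(2-q^2)^n(1-q^2/2)^L=o(1)$.

Suppose there is no such pair. By induction, the remaining reads are exactly the reads of the remaining addresses. A pivot thus comes from its only candidate, and each iteration is a step of the cascade. ∎

It is convenient to make ownership independent. For real $a$, put
$$\theta\triangleq(1-a\sigma)\sigma^3,\qquad w_S\triangleq\theta r^{|S|},\qquad\text{so that}\quad \theta rn=1-a\sigma .$$
In the **independent model with parameter $a$**, each $x$ owns each $S$ independently with probability $1-e^{-w_S}\le w_S$.

**Proposition 2.** *Let $N=(1-(a+o(1))\sigma)N^*$ and fix $a'<a<a''$. There is a coupling under which, with probability $1-o(1)$, the set $I$ contains the final set of the independent model with parameter $a''$ and is contained in the one with parameter $a'$.*

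*Proof.* Give every address an infinite sequence of reads. Keeping a Poisson number of them, with mean $(1-a'\sigma)N^*$, gives the independent model with parameter $a'$. The same holds for $a''$. The probability that any of these Poisson numbers is on the wrong side of $N$ is at most $2^{n+1}e^{-\Omega(\sigma^2N^*)}$. This tends to zero because $N^*$ is exponential in $n$. ∎

Sections IV and V work in the independent model.

A heuristic shows what to expect. If addresses were resolved independently with a small probability $z$, the sets of size zero, one and two would give
$$z\approx\sigma^3+(1-a\sigma)z+\frac{z^3}{2\sigma^3}.$$
With $z=\xi\sigma^2$ this becomes
$$\xi^3-2a\xi+2=0. \tag{1}$$
Since $\xi^3-3\xi+2=(\xi-1)^2(\xi+2)$, equation (1) has no positive root for $a<3/2$. For $a>3/2$ it has a unique root $\zeta(a)$ in $(0,1)$, which is continuous in $a$. The next two sections prove that this prediction is correct.

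## IV. Growth of the Cascade

In this section $a>0$ is fixed, $t\triangleq\lfloor n^{0.6}\rfloor$ and $h\triangleq\lceil\sigma^{-1}\ln n\rceil$.

**Definition 2.** For $D\subseteq[n]$, an address $x$ is **$(D,s)$-resolved** if, for some $K\subseteq D$ with $|K|\le s$, it is resolved by the cascade that uses only addresses in $Q(x,K)$ and subsets of $K$. We write $u(d,s)$ for the probability of this event when $|D|=d$.

The event depends only on the addresses in $Q(x,D)$, and $u$ is nondecreasing in both arguments. We start with two recursions for $u$.

**Lemma 1.** *Let $n-3t\le d\le n-h-2$, $s\le n^{0.34}$ and $\mu=u(d,s)^3/(2\sigma^3)$. The following hold uniformly in $d$ and $s$.*

*(i) $u(d+2,3s+2)\ge(1-o(1))\,\mu/(1+\mu)$.*

*(ii) If $u'=u(d+h+2,3s+h+2)$ is at most $n^{-0.4}$, then $u'\ge(1-o(1))(\sigma^3+\mu)/(a\sigma)$.*

*Proof.* Write $u=u(d,s)$ and $\gamma=n^{-0.65}$.

(i) Let $|D|=d+2$. For distinct $i,j\in D$, let $G_{ij}$ be the event that $e_i$, $e_j$ and $e_i+e_j$ are all $(D\setminus\{i,j\},s)$-resolved. These conditions concern three disjoint subcubes that avoid $0$, so $P(G_{ij})=u^3$. Let $Z$ count the pairs $\{i,j\}$ that are owned by $0$ and satisfy $G_{ij}$. Then $\mathbb EZ=(1+o(1))\mu$, and $Z>0$ implies that $0$ is $(D,3s+2)$-resolved.

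Fix $G=G_{ij}$ and two further directions $l,l'\in D$. Let $G^l$, $G^{l'}$ and $G^{ll'}$ be the same event with the indicated directions deleted from $D$. Whenever $G$ occurs, some $O(n^{0.34})$ directions suffice for it. Averaging over $l,l'$ and using symmetry gives
$$P(G\setminus G^{ll'})\le\gamma P(G),\qquad P\big(G\setminus(G^l\cup G^{l'})\big)\le\gamma^2P(G). \tag{2}$$
The events $G^l$ and $G^{ll'}$ depend only on addresses whose $l$th coordinate is $0$. Two of the three conditions in $G_{il}$, and two of those in $G_{ll'}$, depend only on addresses whose $l$th coordinate is $1$. Moreover, $G^{ll'}$ is independent of $G_{ll'}$. Hence
$$P(G\cap G_{il})\le u^3(u^2+\gamma),\qquad P(G\cap G_{ll'})\le u^3(u^3+2\gamma u^2+\gamma^2).$$
It follows that
$$\mathbb EZ^2\le\mathbb EZ\,\big(1+\mathbb EZ+O(n\gamma u^2+n\gamma^2)\big).$$
Here $n\gamma^2=o(1)$. The term $n\gamma u^2$ is $o(1)$ if $u\le n^{-1/4}$, and is $o(\mu)$ otherwise. Now apply $P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$.

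(ii) Put $v_j=u(d+2+j,3s+2+j)$, so that $v_h=u'$. Fix $0\le j<h$ and $D$ of size $d+3+j$. Let $A$ be the event that $0$ owns $\emptyset$ or that $Z>0$, with $Z$ now defined from this $D$. As $u\le n^{-0.4}$, we have $\mu=o(1)$. The proof of (i) and monotonicity give $P(A)\ge(1-o(1))(\sigma^3+\mu)$.

Let $G_i$ be the event that $e_i$ is $(D\setminus\{i\},3s+2+j)$-resolved. The argument for (2) gives
$$P(G_i\cap G_l)\le v_j(v_j+\gamma),\qquad P(A\cap G_l)\le P(A)(v_j+\gamma).$$
The singletons owned by $0$ are independent of all these events. Their expected number within $D$ is $\kappa=|D|(1-e^{-\theta r})=1-(a+o(1))\sigma$. Bonferroni's inequality, applied to $A$ and the events "$0$ owns $\{i\}$ and $G_i$ occurs", yields
$$v_{j+1}\ge\big(P(A)+\kappa v_j\big)(1-v_j-\gamma).$$
Since $v_j+\gamma=o(\sigma)$, we get
$$v_{j+1}\ge(1-o(1))(\sigma^3+\mu)+\big(1-(a+o(1))\sigma\big)v_j.$$
Summing the geometric series, with $h\sigma\to\infty$, proves (ii). ∎

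We now iterate these recursions.

**Lemma 2.** *If $a>3/2$, then $u(n,n^{0.34})\ge(\zeta(a)-o(1))\sigma^2$. If $0<a<3/2$, then $u(n-2t,n)\to1$.*

*Proof.* Start from $(d_0,s_0)=(n-3t,0)$ and set $(d_{j+1},s_{j+1})=(d_j+h+2,\,3s_j+h+2)$. For $j\le\log_3\log_2n+O(1)$ we have $s_j=O(n^{1/3}\log^2n)$ and $d_j=n-3t+o(t)$, so Lemma 1 applies. Write $u(d_j,s_j)=\xi_j\sigma^2$. Until this probability exceeds $n^{-0.4}$,
$$\xi_{j+1}\ge(1-o(1))\,\varphi(\xi_j),\qquad\varphi(\xi)\triangleq(1+\xi^3/2)/a.$$

If $a>3/2$, the iterates of the increasing map $\varphi$ from $0$ converge to $\zeta(a)$. Any fixed number of rounds is allowed and $n^{-0.4}\gg\sigma^2$, so the first claim follows.

If $a<3/2$, then $\varphi(\xi)\ge\max\{1/a,\ 3\xi/(2a)\}$, so $\xi_j\ge4$ after $O(1)$ rounds. From then on $\xi_{j+1}/2\ge(\xi_j/2)^3$. The probability therefore exceeds $n^{-0.4}$ within $\log_3\log_2n+O(1)$ rounds. One use of Lemma 1(i) raises it to $\Omega(n^{-0.2})$, and a second raises it to $1-o(1)$. ∎

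The $2t$ directions kept in reserve take us from almost all addresses to all of them.

**Lemma 3.** *If $0<a<3/2$, then $P(I=C)\to1$.*

*Proof.* Let $\delta(d)=1-u(d,n)$ and suppose $\delta(d)=o(1)$. Take disjoint sets $D$ and $K$ of $d$ and $t$ directions. Call an address in $Q(0,K)$ *bad* if it is not $(D,n)$-resolved. These addresses are bad independently, each with probability $\delta(d)$.

For $1\le j\le4$ there are at least $t$ such addresses of weight $j$. The probability that at least $1/30$ of them are bad is at most $(2\delta(d)^{1/30})^t$. If this happens for no $j$, then for at least half of the four-element sets $S\subseteq K$, none of the 15 nonzero addresses in $Q(0,S)$ is bad. It suffices that $0$ owns one of these sets. Hence
$$\delta(d+t)\le4\big(2\delta(d)^{1/30}\big)^t+\exp\Big(-\tfrac12\theta r^4\tbinom t4\Big).$$
The last term is $e^{-\Omega(n^{1.4})}$. Starting from Lemma 2, we obtain $\delta(n-t)\le e^{-t}$ and then $\delta(n)\le e^{-\Omega(n^{1.2})}$. A union bound over the $2^n$ addresses completes the proof. ∎

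## V. Stalling of the Cascade

In this section we fix $a>3/2$ and $\xi\in(\zeta(a),1)$, and put
$$z\triangleq\xi\sigma^2,\qquad \eta\triangleq\tfrac12\big(a-1/\xi-\xi^2/2\big)>0.$$
We will show that an address is resolved with probability at most $(1+o(1))z$.

Dense regions are an obstacle to a direct union bound. The subsets of $d$ directions have total weight $\theta q^{-d}$, which exceeds one when $d$ is a large multiple of $\log n$. We therefore give dense regions to the cascade for free and count only what happens outside them. Set
$$\ell\triangleq\lceil(\log_2n)^{2/3}\rceil,\qquad k\triangleq2\ell,\qquad\tau\triangleq2^\ell,\qquad m\triangleq\lceil\tau/\sigma\rceil .$$
Any constant raised to the power $\ell$ is $n^{o(1)}$, while $\tau$ exceeds every fixed power of $\log n$.

**Definition 3.** A set $B\subseteq C$ is **closed** if every address outside $B$ has fewer than $\ell$ neighbours in $B$. Let $\langle F\rangle$ be the smallest closed set containing $F$, and let $F^+$ be the set of addresses within distance one of $F$. A closed set $B$ is **thin** if $\langle B^+\rangle$ has at most $n^3$ points in every ball of radius 7.

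Closure commutes with translation, so $\langle F\rangle^+\subseteq\langle F^+\rangle$. A union of closed sets at mutual distances greater than two is closed.

We first show that small sets have small closures. The proof adapts the polynomial argument of Hambardzumyan, Hatami and Qian [15], which followed the work of Morrison and Noel [14].

**Lemma 4.** *There is $\Lambda=e^{o(\tau)}$ such that, whenever $|F|\le n^3/\ell$, the set $\langle F\rangle$ has at most $\Lambda$ points in total and at most $n^3$ points in every ball of radius 7.*

*Proof.* Regard addresses as real $0/1$ vectors. For real $s$, let $\mathbf v_x(s)$ be the vector with entries $\prod_{i\in K}x_i(s-i)$, indexed by the sets $K\subseteq[n]$ with $|K|<\ell$. It is a polynomial in $s$ of degree less than $\ell$. Hence the span $W_x$ of all its values is spanned by its values at any $\ell$ distinct points.

If $x$ and $y$ differ only in direction $i$, then $\mathbf v_x(i)=\mathbf v_y(i)$. So a subspace that contains $W_y$ for $\ell$ neighbours $y$ of $x$ also contains $W_x$. Thus $\sum_{y\in F}W_y$ contains $\mathbf v_x(0)$ for every $x\in\langle F\rangle$. After rescaling columns, the matrix
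$$\Big(\prod_{i\in K}x_i\Big)_{x\in\langle F\rangle,\ |K|<\ell}$$
has rank at most $\ell|F|\le n^3$.

Every function on a ball of radius 7 is the restriction of a polynomial of degree at most $7<\ell$. The rows indexed by such a ball are therefore independent, which gives the second claim.

If the projection of $\langle F\rangle$ to some $d$ coordinates is onto, then the columns indexed by subsets of these coordinates are independent. Hence $\binom d{\ell-1}\le n^3$, and $d\le d^*\triangleq\ell n^{3/(\ell-1)}=2^{o(\ell)}$. By the Sauer–Shelah lemma [16], a subset of $\{0,1\}^n$ that projects onto no more than $d^*$ coordinates has at most $(n+1)^{d^*}$ points. Take $\Lambda=(n+1)^{d^*}$. ∎

Next we define the objects to be counted.

**Definition 4.** A **witness** consists of:

- a root $v\in C$ and a set $R\subseteq[n]$ of size $0$ or $k$;
- a set $P\subseteq C$ with $|P|\le2^km$;
- for each $x\in P$, a set $S_x\subseteq[n]$ with $|S_x|<k$.

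Write $x\to y$ if $x\in P$ and $y\in Q(x,S_x)\setminus\{x\}$. We require this relation to be acyclic.

Given $B$, let $X_0=\{v\}$ if $R=\emptyset$, and $X_0=Q(v,R)\setminus(B\cup\{v\})$ otherwise. The witness is **over $B$** if $v\notin B$ and $P$ is exactly the set of addresses reachable from $X_0$ by directed paths that avoid $B$, including paths of length zero.

The witness is **large** if $R\ne\emptyset$ or $|P|>m$, and **small** otherwise. It is **present** if every $x\in P$ owns $S_x$. Its **weight** is $\prod_{x\in P}w_{S_x}$, and its **support** is $Q(v,R)\cup\bigcup_{x\in P}Q(x,S_x)$.

The weight bounds the probability of being present. Whether a witness is over $B$ depends only on the intersection of $B$ with the support. If it is over $B$, the support is connected and has at most $n^{1/3+o(1)}$ points.

**Lemma 5.** *If no large witness over $B$ is present, then every address in $I\setminus B$ is the root of a present small witness over $B$.*

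*Proof.* List $I$ in the order of resolution, and let $S_x$ be the set that resolved $x$. For $x\in I\setminus B$, let $A(x)$ be the set reachable from $x$ while avoiding $B$. It suffices to show that $|S_x|<k$ and $|A(x)|\le m$ for all such $x$.

Let $v$ be the first address for which this fails. If $|S_v|<k$, then $m<|A(v)|\le2^km$, and we take $R=\emptyset$ and $P=A(v)$. Otherwise, take $R\subseteq S_v$ of size $k$ and $P=\bigcup_{y\in X_0}A(y)$. In both cases a large witness over $B$ is present, a contradiction. ∎

The following lemma is the main estimate. It says that a thin set gives the cascade very little help.

**Lemma 6.** *Let $B$ be thin and $v\in C$. The witnesses over $B$ with root $v$ have total weight at most $1$, and the large ones have total weight at most $e^{-\eta\tau}$. If $B=\emptyset$, the small ones have total weight at most $z$.*

*Proof.* We reveal a witness one set at a time and track a potential.

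*Levels.* Let $E_1=\langle B^+\rangle$, and let $E_{j+1}$ consist of the points of $E_j$ with at least $\sqrt n$ neighbours in $E_j$. A point of $E_8$ would have at least $(\sqrt n-7)^7/7!>n^3$ points of $E_1$ at distance 7. Hence $E_8=\emptyset$. The *level* $\lambda(x)\le7$ is the largest $j$ with $x\in E_j$, or $0$ if $x\notin E_1$. We have:

- **(L1)** If $\lambda(x)\ge1$, fewer than $\sqrt n$ neighbours of $x$ have level at least $\lambda(x)$.
- **(L2)** If $\lambda(x)=0$, no neighbour of $x$ is in $B$, and fewer than $\ell$ have positive level.

Put $D(x)=\{i:x+e_i\in B\}$ and $\Gamma=q^{-\ell}=n^{o(1)}$. For $x\notin B$ we have $|D(x)|<\ell$, so $\sum_{S\subseteq D(x)}r^{|S|}\le\Gamma$.

*Exploration.* Fix $R$. We keep a set $X$ of discovered addresses, some of them *pending*, and a set $U$ of used directions. Initially $X=X_0$, all of it is pending, and $U=R$.

A step takes the lexicographically first pending address $x$ and reveals $S=S_x$. Then $x$ stops being pending, the *new* addresses $Q(x,S)\setminus(X\cup B)$ become discovered and pending, and $S$ is added to $U$. After $|P|$ steps nothing is pending and the witness is known. We consider only steps that occur for some witness over $B$. Thus $X\subseteq Q(v,U)$ at all times, and both $|X|$ and $|U|+\ell$ are at most some $b=n^{1/3+o(1)}$.

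Pending addresses are coloured according to the type of step.

- In a *move*, the only new address is $x+e_i$ for some $i\notin U$. It is coloured white.
- In a *fork*, $S$ consists of two directions outside $U$, and the three new addresses have level 0. They are coloured grey.
- In any other step, the new addresses and all their pending neighbours are coloured black.

The set $X_0$ starts white if $R=\emptyset$, and black otherwise.

An address created by a move or fork at $x$ has no neighbour in the previous cube $Q(v,U)$, except possibly $x$. This has two consequences.

- **(C1)** A pending grey address has two neighbours in $X$. A pending white address $y$ has at most one, namely the address $x$ that created it. Since $x\to y$, acyclicity forbids $S_y$ to contain the direction leading to $x$.
- **(C2)** An undiscovered address $y$ has at most four neighbours created by moves or forks. Indeed, each such step creates at most three addresses. Once $y$ has two neighbours in $X$, it lies in $Q(v,U)$, and no further move or fork creates a neighbour of $y$ while $y$ is undiscovered.

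*Potential.* Give a pending address $y$ the price
$$c(y)=z\,(4\Gamma)^{\lambda(y)}g(y),$$
where $g(y)$ is $1$, $1+n^{-0.1}$ or $n^{1/200}$ according as $y$ is white, grey or black. Let $\Psi$ be the product of the prices of all pending addresses.

A step $(x,S)$ multiplies $\Psi$ by $f(S)/c(x)$, where $f(S)$ accounts for new addresses and recolouring. Put $\bar z=zn^{0.03}$. By (C2), a step with $\nu$ new addresses has $f(S)\le\bar z^{\,\nu}$. We claim that in every state
$$\sum_S w_Sf(S)\le(1-\eta\sigma)\,c(x), \tag{3}$$
where $S$ ranges over the possible values of $S_x$.

Call a direction *free* if it is outside $U\cup D(x)$. At most $b$ directions are not free. A *maximal path* for $S$ is a path $x=y_0,y_1,\dots,y_j$ that avoids $B$, uses distinct directions from $S$, and cannot be extended. The unused directions of $S$ then lie in $D(y_j)$. Hence the sets that have a given maximal path have total weight at most $\theta r^j\Gamma$. We split the sum in (3) into three parts.

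*(a) Sets with no free direction.* Take a maximal path and let $y_s$ be its last address in $X$. The later addresses are new. The set $S$ is determined by $y_s$, the later directions, and a subset of $D(y_j)$. This part is therefore at most
$$b\,\theta\max(1,r)^k\,\Gamma\sum_{i\ge0}(rb\bar z)^i=zn^{o(1)}.$$
There is also a second bound. Suppose at most $d$ permitted directions lead from $x$ into $X\cup B$. Every other direction in $S$ gives a new address, so this part is at most
$$\theta(1+r)^d(1+r\bar z)^b=(1+o(1))\,\theta q^{-d}.$$
By (C1) and (L2), this is $\theta n^{o(1)}$ if $x$ is not black, and $(1+o(1))\theta$ if $x$ is white of level 0.

*(b) Moves.* If $y=x+e_i$ is the only new address and $i\notin U$, then $S\setminus\{i\}\subseteq D(y)$. The moves to $y$ thus contribute at most $\theta r\Gamma z(4\Gamma)^{\lambda(y)}$, and at most $\theta rz$ if $\lambda(y)=0$.

If $\lambda(x)=0$, then (L2) bounds this part by $(1-a\sigma+o(\sigma))z$. If $\lambda(x)\ge1$, then (L1) bounds it by
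$$\tfrac14z(4\Gamma)^{\lambda(x)}+zn^{-1/2+o(1)}.$$

*(c) All other sets.* Such a set has a free direction $i_1$ and gives at least two new addresses. Take a maximal path that begins with $i_1$, and let $i_1,\dots,i_j$ be its directions. All of $y_1,\dots,y_j$ are new, since they differ from every point of $X$ in coordinate $i_1$. Each later free direction $i_s$ gives one more new address, $x+e_{i_s}$.

Paths with $j=1$ contribute at most $\theta rn\Gamma\bar z^2=o(\sigma z)$. Paths of length $j\ge2$ contribute at most
$$\theta rn\,\Gamma\bar z\,\omega^{j-1},\qquad\text{where }\ \omega=r(n\bar z^2+b\bar z)\le n^{-0.27}.$$
This is at most $zn^{-0.2}$ for $j=2$, and its sum over $j\ge3$ is $o(\sigma z)$.

When $x$ is white of level 0, we need a better bound for $j=2$. Here $x+e_{i_2}$ is also new, by (C1) and (L2). If the step is not a fork, then $i_2\in U$, or one of $x+e_{i_1}$, $x+e_{i_2}$ and $y_2$ has positive level. By (L2) there are at most $n(b+3\ell)$ such pairs $(i_1,i_2)$. They contribute at most $n(b+3\ell)\theta r^2\Gamma\bar z^3=o(\sigma z)$. The forks contribute at most
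$$\tbinom n2\theta r^2z^3(1+n^{-0.1})^3=(1+o(1))\tfrac12\xi^2\sigma z.$$

Adding the three parts gives the following bounds.

| Pending address $x$ | Bound on the left side of (3) |
|---|---|
| white, level 0 | $z\big(1-a\sigma+\sigma/\xi+\xi^2\sigma/2+o(\sigma)\big)=z\big(1-2\eta\sigma+o(\sigma)\big)$ |
| grey, level 0 | $z\big(1+O(n^{-0.2})\big)$ |
| white or grey, positive level | $\big(\tfrac14+o(1)\big)c(x)$ |
| black | $zn^{o(1)}$ |

Each is at most $(1-\eta\sigma)c(x)$, which proves (3).

*Summation.* The potential equals $1$ at the end of an exploration. Backward induction on the exploration tree, using (3), shows that for fixed $v$ and $R$,
$$\sum_{\text{witnesses}}(1-\eta\sigma)^{-|P|}\prod_{x\in P}w_{S_x}\le\Psi_0,$$
where $\Psi_0$ is the initial potential.

For $R=\emptyset$ we have $\Psi_0\le\bar z$, and $\Psi_0=z$ if $B=\emptyset$. The large witnesses with $R=\emptyset$ therefore have total weight at most $\bar ze^{-\eta\sigma m}\le\bar ze^{-\eta\tau}$.

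For $|R|=k$, the set $Q(v,R)\setminus B$ is nonempty and induces a graph of minimum degree at least $\ell+1$. A subgraph of the cube with minimum degree $d$ has at least $2^d$ vertices, as one sees by splitting along a coordinate and using induction. Hence $|X_0|\ge\tau$. Summed over $R$, these witnesses have total weight at most $n^k\bar z^{\,\tau}\le n^{-\tau/2}$. All three claims follow. ∎

Large witnesses can still occur somewhere among the $2^n$ addresses. It remains to show that they do not build on one another.

**Definition 5.** A **tower** of height $J$, where $1\le J\le2n$, is a sequence of witnesses $\mathcal W_1,\dots,\mathcal W_J$ in which $\mathcal W_j$ is over $\langle F_{j-1}\rangle$. Here $F_j$ is the union of the first $j$ supports. The first $\max(1,J-1)$ witnesses must be large. The **shape** of a tower records each witness up to its own translation. Its weight is the product of the weights of the witnesses.

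The sets $P$ of the witnesses in a tower are disjoint, so its weight bounds the probability that all of them are present.

Applying Lemma 6 directly to a tower would cost a factor $2^n$ for the position of each root. We avoid this by recording positions only modulo a random linear code.

**Lemma 7.** *The shapes of towers of height $J$ have total weight at most $e^{-\eta\tau J/3}$.*

*Proof.* Choose one tower of each shape, and for it put $E=\langle F_J^+\rangle$. Since $|F_J^+|\le n^{7/3+o(1)}$, Lemma 4 applies to $E$.

Let $s$ be the least integer with $2^s\ge2\Lambda^2(n+1)^{14}$, so that $2^s=e^{o(\tau)}$. Let $H$ be the kernel of a uniformly random linear map $\mathbb F_2^n\to\mathbb F_2^s$. Call $H$ *good* for the tower if the sets $E+y$, for $y\in H$, are at mutual distances greater than 14. This requires $H$ to avoid at most $\Lambda^2(n+1)^{14}$ nonzero vectors, so it has probability at least $1/2$. Hence some fixed $H$ is good for shapes that carry at least half of the total weight.

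Consider a tower for which this $H$ is good. The separation of the translates gives $\langle F_j+H\rangle=\langle F_j\rangle+H$. This set is thin, because $E+H$ is closed and a ball of radius 7 meets at most one translate of $E$. Also, $\langle F_{j-1}+H\rangle$ and $\langle F_{j-1}\rangle$ have the same intersection with the support of $\mathcal W_j$. So $\mathcal W_j$ is over $\langle F_{j-1}+H\rangle$.

Translate each $\mathcal W_j$ by an element of $H$ so that its root lies in a fixed set of at most $2^s$ coset representatives. This changes neither the shape nor the sets $F_j+H$. Each translated witness is over a thin set that is determined by its predecessors. We may therefore apply Lemma 6 for $j=J,J-1,\dots,1$. The total weight of all shapes is at most
$$2\cdot2^{sJ}e^{-\eta\tau\max(1,J-1)}\le e^{-\eta\tau J/3}.\qquad∎$$

We combine these estimates through a merging procedure in the manner of [13].

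**Lemma 8.** *For every $v\in C$, we have $P(v\in I)\le(1+o(1))z$.*

*Proof.* The *body* of a group of sets is the closure of their union. Two groups may be *merged* if their bodies are within distance two. A family of sets is *linked* if it can be assembled from singleton groups by such merges. We apply these terms to witnesses through their supports.

Suppose $J\le2n$ sets, each of size at most $\sqrt n$, are given up to translation. The number of linked placements whose body contains a given address is at most
$$\Lambda\big(J^2\Lambda^2(n+1)^2\big)^{J-1}=e^{o(\tau)J}. \tag{4}$$
Indeed, a merge is specified by two groups, a point in each body, and the difference of these points. The leading factor $\Lambda$ fixes the overall translation.

Now run the following procedure. Start with no groups, and let $B$ denote the union of the current bodies. While some large witness over $B$ is present, insert one as a singleton group, and then merge groups one pair at a time for as long as possible. *Abort* as soon as a group has more than $n$ members. Each completed round enlarges $B$ and leaves it closed, so the procedure ends.

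When a witness is inserted, every group whose body meets its support is merged with it by the end of that round. Consequently, after a completed round, any union of groups with at most $2n$ members forms a present tower when listed in order of insertion.

Suppose the procedure aborts. The offending group consists of the newest witness and a union of old groups, and it has at most $2n$ members. Thus there is a present tower of height $J$, with $n\le J<2n$, whose supports form a linked family together with one connected set of size at most $\sqrt n$. Such a set is the range of a walk of at most $2\sqrt n$ steps, so there are at most $2^n$ of them up to translation. By (4) and Lemma 7, such a configuration exists with probability at most
$$4^n\sum_{J\ge n}e^{-\eta\tau J/4}=o(z). \tag{5}$$

Suppose instead that the procedure ends normally and $v\in I$. If $v\in B$, some present linked tower has $v$ in its body. If $v\notin B$, Lemma 5 gives a present small witness over $B$ with root $v$, and there are two cases.

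- Its support avoids $B$. Then it is a witness over $\emptyset$. By Lemma 6, such a witness is present with probability at most $z$.
- Its support meets $B$. Insert it in one extra round. Either this round aborts, which produces a configuration counted in (5), or it yields a present linked tower with $v$ in its body.

By (4) and Lemma 7, a present linked tower with $v$ in its body exists with probability at most $\sum_{J\ge1}e^{-\eta\tau J/4}=o(z)$. Adding these probabilities proves the lemma. ∎

## VI. Threshold of the Order-One Pruning Algorithm

We return to the model with exactly $N$ reads per strand.

**Theorem 1.** *Fix $p\in(0,1)$ and $a\in\mathbb R$, let $n\to\infty$, and let*
$$N=\frac1{np(1-p)^{n-1}}\left(1-(a+o(1))\Big(\frac{1-p}{pn}\Big)^{1/3}\right).$$

*(i) If $a<3/2$, then $P(I=C)\to1$.*

*(ii) If $a>3/2$, then*
$$\Big(\frac{pn}{1-p}\Big)^{2/3}\frac{|I|}{2^n}\longrightarrow\zeta(a)\quad\text{in probability},$$
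*where $\zeta(a)$ is the root of $\xi^3-2a\xi+2=0$ in $(0,1)$.*

*Proof.* By Proposition 2 and the continuity of $\zeta$, it is enough to treat the independent model. Part (i) follows from Lemma 3 and monotonicity in $a$.

For (ii), let $Y=|I|/(\sigma^22^n)$. Lemma 8 holds for every $\xi\in(\zeta(a),1)$, so $\limsup\mathbb EY\le\zeta(a)$.

Let $Z\le|I|$ count the addresses that are $([n],n^{0.34})$-resolved. Lemma 2 gives $\mathbb EZ\ge(\zeta(a)-o(1))\sigma^22^n$. The events counted by $Z$ are independent for addresses at distance greater than $2n^{0.34}$, so $\operatorname{Var}Z\le2^{n+o(n)}$. By Chebyshev's inequality, $Y\ge\zeta(a)-o(1)$ with probability $1-o(1)$. Together with the bound on $\mathbb EY$, this gives convergence in probability. ∎

Proposition 1 turns the theorem into a statement about the algorithm.

**Corollary 1.** *Fix $\beta>\beta_1$ and let $N$ be as in Theorem 1. If $a<3/2$, Algorithm 1 returns the true permutation with probability $1-o(1)$, using at most $N2^n(1+p)^n$ data comparisons in expectation. If $a>3/2$, then with probability $1-o(1)$ it returns FAILURE after identifying a fraction $(\zeta(a)+o(1))\sigma^2$ of the strands.*

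The bound $N2^n(1+p)^n$ is the one given in [5, Lemma 12] for $N\ge N_0=\Theta(nN^*)$. Corollary 1 attains it with fewer than $N^*$ reads per strand. The threshold concerns pivots of order one only, and we do not determine the behaviour at $a=3/2$.

The saving of a factor of order $n$ depends on the reads that the fixed graph of [5] leaves out. An address has no read with at most one address erasure with probability $e^{-(1+o(1))N/N^*}$, independently of the other addresses. A cascade restricted to such pivots therefore needs $N\ge(\ln2-o(1))\,nN^*$.
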